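# Escaping Premature Convergence in the Cross-Entropy Method with Variance Injection: A Convex Selection Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy method repeatedly samples from a Gaussian distribution, selects the best samples, and refits the distribution to them. Its best known failure is premature convergence, in which the covariance collapses before the mean reaches the optimum. Practitioners respond by injecting variance, but too much injection prevents convergence. We show that one injection rule avoids both failures on every quasi-convex function without plateaus. The rule refits the covariance once per epoch and injects variance according to the displacement of the mean. It uses only rankings, and its parameters depend only on the dimension $d$. From an arbitrary initial Gaussian, the method reaches a prescribed accuracy after $O(d^3\log d\cdot\Lambda)$ evaluations, where $\Lambda$ is logarithmic in the dimension, the accuracy, and the distance to the optimum measured in initial standard deviations. Hence, it recovers from an exponentially severe collapse in polynomial time, and it converges almost surely at a geometric rate on convex functions. We also prove that no constant inflation factor can replace the adaptive injection in high dimension. The guarantee extends to adversarially changing objectives, moving optima, and corrupted rankings.

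**Keywords:** Cross-entropy method, Premature convergence, Variance injection, Covariance adaptation, Derivative-free optimization.

## 1 Introduction

The cross-entropy method is a standard tool for policy search and model-based planning (Rubinstein, 1999; de Boer et al., 2005; Chua et al., 2018). It draws candidates from a Gaussian distribution, keeps the best ones, called the elites, and fits a new Gaussian to them. Each distribution is therefore trained on a selected part of the output of its predecessor. Selection removes variance, and the loss compounds. On a linear slope, the variance decays geometrically and the mean travels only a finite distance (González et al., 2002; Grahl et al., 2005). This failure is known as premature convergence.

The usual remedy is to put variance back. Existing rules add noise to the fitted covariance (Botev and Kroese, 2004; Szita and Lőrincz, 2006), or enlarge it when the search appears to be moving (Hansen and Ostermeier, 2001; Bosman et al., 2007). Such a rule faces two opposing demands. It must expand a distribution that has collapsed far from the optimum, and it must allow the distribution to contract near the optimum. The two situations are hard to distinguish. In a narrow nonsmooth valley, for example, most of the selection pressure acts across the valley, even when the optimum lies far along it.

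This leads to three questions. Can one injection rule meet both demands on every convex function, without smoothness or a bound on the conditioning? How does the cost of recovery depend on the severity of the collapse? Must the amount of injection adapt to the data? To our knowledge, the first two questions have remained open for full covariance methods beyond quadratic objectives.

We answer these questions for a cross-entropy method that runs in epochs. Within an epoch, the covariance is fixed and the sampling center follows the elites. At the end of the epoch, the mean and covariance receive smoothed updates, and variance is injected according to the displacement of the mean. The following informal theorem summarizes the guarantee, which is stated formally in Section 3.

**Theorem 1.1 (Informal Recovery Rate).** *Let $f$ be quasi-convex without plateaus, and start from $\mathcal N(m_0,\sigma^2I)$ with arbitrary $m_0$ and $\sigma>0$. For every point $x^*$ and radius $r>0$, with probability at least $1-\delta$, the method finds a point of value at most $\sup_{\|x-x^*\|\le r}f(x)$ within a number of evaluations of order*

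$$
d^3\log(2d)\Bigg(\underbrace{\log\Big(1+\frac{\|x^*-m_0\|+r}{\sigma}\Big)}_{\text{recovery from collapse}}+\underbrace{\log\Big(1+\frac{\sigma}{r}\Big)}_{\text{refinement}}+\log\frac{2d}{\delta}\Bigg).
$$

*The parameters of the method depend only on $d$.*

The first term is the price of starting with too little variance. An optimum that is $e^{1000}$ standard deviations away costs, in order, as much as reducing the error by a factor of $e^{1000}$. The second term is a geometric convergence rate that is uniform over the function class. Since the initial state is arbitrary, the same guarantee holds again after an unlucky run or a change of objective.

### 1.1 Contributions

- **Recovery from an arbitrary state.** We bound the hitting time of every sublevel set, from every initial mean and covariance, with logarithmic dependence on the initialization. The population size can be a constant. The method is not given a search region, a target accuracy, or a horizon.

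- **Necessity of adaptation.** We show that the same method fails in high dimension when the injection is replaced by any constant inflation factor. A small factor stalls on $|x_1|$, and a large factor fails on $\|x\|$.

- **Moving optima and corrupted rankings.** We allow an adversary to choose a new objective in every generation. A jump of the optimum costs a number of epochs that is logarithmic in its length, and an epoch with arbitrary rankings costs $O(d\log d)$ additional epochs.

### 1.2 Related Work

**The cross-entropy method.** Asymptotic convergence is known for discrete problems (Costa et al., 2007) and for continuous variants with growing samples or decreasing gains (Hu et al., 2007, 2012). Kroese et al. (2006) update the variance more slowly than the mean in order to delay collapse. The form of our injection comes from practice. Its rank-one and isotropic terms are epoch versions of the evolution path updates of CMA-ES (Hansen and Ostermeier, 2001), and adaptive variance scaling uses a related trigger (Bosman et al., 2007). Our contribution is a specific rule of this form with a global guarantee.

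**Derivative-free convex optimization.** Cutting plane methods minimize convex functions from evaluations, and the best of them need only $\tilde O(d^2)$ evaluations, fewer than we do (Nemirovski and Yudin, 1983; Protasov, 1996; Lee et al., 2018). They start from a region that contains the optimum, although for a fixed objective this can be arranged by restarts with growing radii. Our question is whether sampling, selection, and refitting can recover by themselves.

Our proof borrows the volume argument of the ellipsoid method. Alternating simple updates with a change of metric also appears in the rescaled perceptron (Dunagan and Vempala, 2008). Lee and Valiant (2016) locate an optimum by comparing location and scale derivatives of a Gaussian average. Lattimore and György (2023) track the Mahalanobis distance from a Gaussian to the optimum and keep it polynomially bounded. In our analysis, this distance may be arbitrarily large.

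**Gaussians restricted to convex sets.** Convex truncation cannot increase the covariance of a Gaussian (Brascamp and Lieb, 1976). Quantitative versions are used in learning and testing (Vempala, 2010; De et al., 2022, 2023). Our trace bound follows their approach of combining an inradius bound with isoperimetry.

**Evolution strategies.** For isotropic sampling, geometric convergence is known on smooth strongly convex functions and some larger classes, with rates that depend on the function (Akimoto et al., 2022; Touré et al., 2023; Gissler, 2026). Entropy-regularized variants that use function values are studied in arXiv:2612.39859.

The closest results concern rank-based methods that adapt a full covariance matrix. Akimoto (2012) analyzes a deterministic natural gradient model, Glasmachers and Krause (2022) analyze a Hessian estimation strategy, and Gissler (2024) proves geometric convergence for a version of CMA-ES, building on Gissler et al. (2024). These convergence results treat convex quadratic functions or their increasing transformations. We treat all quasi-convex functions without plateaus and obtain an explicit rate. Our results concern the update in Section 2, and do not cover CMA-ES with its default parameters.

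### 1.3 Organization

Section 2 defines the method, Section 3 states the main results, and Section 4 sketches the proof. Section 5 treats moving optima and corrupted rankings, and Section 6 concludes. Complete proofs are in the appendices.

### 1.4 Notation

We write $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\mathbb B(x,r)$ for a closed ball. The standard Gaussian measure on $\mathbb R^d$ and its density are both denoted by $\gamma$. The univariate normal density and distribution function are $\phi$ and $\Phi$. For a real random variable, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change between lines.

## 2 Problem Setting

### 2.1 Objective Function

**Assumption 2.1 (Quasi-convexity without plateaus).** The function $f:\mathbb R^d\to\mathbb R$ has convex sublevel sets, and $\{f=v\}$ has zero volume for every $v>\inf f$.

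Every convex function satisfies this assumption, and so does every strictly increasing transformation of one.

### 2.2 Elite Selection

Fix a population size $\lambda$ and an elite size $\mu$ with $\mu\ge2$ and $\lambda/10\le\mu\le\lambda/2$. For example, $\lambda=4$ and $\mu=2$ are allowed.

Epoch $k\ge0$ starts from a mean $m_k$ and a covariance $\Sigma_k\succ0$, and consists of $n$ generations. Set $z_0=m_k$. In generation $t=1,\ldots,n$, we draw $\lambda$ independent points from $\mathcal N(z_{t-1},\Sigma_k)$ and keep the $\mu$ points with the smallest values. Let $z_t$ be their average and $\hat V_t$ their sample covariance with divisor $\mu-1$.

The $(\mu+1)$st smallest value $\theta_t$ is the *threshold* of the generation, and $\{f<\theta_t\}$ is its *acceptance set*.

### 2.3 Update with Variance Injection

At the end of the epoch, we form

$$
\Delta_k=\frac1{2n}\sum_{t=1}^n(z_t-m_k),\qquad W_k=\sum_{t=1}^n\omega_t\hat V_t,\qquad \omega_t=\frac{2(n+1-t)}{n(n+1)}.
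$$

The weights sum to one, and $\omega_t$ is proportional to the coefficient of $z_t-z_{t-1}$ in $\Delta_k$. The update is

$$
m_{k+1}=m_k+\Delta_k,\qquad
\Sigma_{k+1}=\Big(1+\frac\kappa d\|\Delta_k\|^2_{\Sigma_k^{-1}}\Big)^2\Big[(1-\eta)\Sigma_k+\eta W_k+\kappa\Delta_k\Delta_k^\top\Big].\tag{1}
$$

Thus, the mean moves halfway to the average of all elites of the epoch, and $\eta$ is the smoothing rate of the covariance. The parameter $\kappa$ controls the injection, which vanishes when the mean does not move. Throughout, we set

$$
\eta=\frac1{500},\qquad n=\lceil C_1d^2\log(2d)\rceil,\qquad\kappa=\frac{c_1}{nd},\tag{2}
$$

where the universal constants $C_1,c_1$ are fixed in Appendix C. The method commutes with invertible affine changes of coordinates.

### 2.4 Hitting Time

Fix a level $f_0$ and a ball $\mathbb B(x^*,r)\subseteq\{f\le f_0\}$ with $r>0$. Let $\tau$ be the number of epochs up to and including the first one that contains a generation with threshold at most $f_0$. In that generation, all elites and their average have value at most $f_0$. We measure the mismatch of the initialization by

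$$
\Lambda=\log(2d)+\log\Big(1+\frac{(\det\Sigma_0)^{1/(2d)}}{r}\Big)+\log\Big(1+\|x^*-m_0\|^2_{\Sigma_0^{-1}}+r^2\operatorname{tr}\Sigma_0^{-1}\Big).\tag{3}
$$

## 3 Main Results

We first examine the method without adaptive injection. We then state the guarantee for (1) and the contraction inequality behind it.

### 3.1 Baseline with Constant Inflation

For the baseline, we replace the covariance update in (1) by

$$
\Sigma_{k+1}=\alpha\big[(1-\eta)\Sigma_k+\eta W_k\big]\tag{4}
$$

for a constant $\alpha>0$, which may depend on $d$. The choice $\alpha=1$ corresponds to no injection.

**Proposition 3.1 (Failure of Constant Inflation).** *The baseline (4) has the following properties.*

1. *Let $\alpha\le1+\eta/50$ and $f(x)=|x_1|$. If $(m_0)_1=s>0$ and $(\Sigma_0)_{11}=\sigma^2$, then, with probability at least $1-Cn\lambda\sigma/s$, every point ever sampled has value at least $s/2$.*
2. *Let $\alpha>1+\eta/50$, $d\ge C$, and $f(x)=\|x\|$. From every initialization, the infimum of all sampled values is almost surely positive.*

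The proof is in Appendix E. On a slope, selection removes a constant fraction of the variance in one direction. Averaged over all directions, it removes a fraction of only $O(d^{-1/2})$. An inflation factor that repairs the first loss therefore overwhelms the second.

### 3.2 Recovery from an Arbitrary State

**Theorem 3.2 (Hitting Time with Variance Injection).** *Suppose that Assumption 2.1 holds. For every $m_0\in\mathbb R^d$, $\Sigma_0\succ0$, and $0<\delta<1$, the method (1) satisfies, with probability at least $1-\delta$,*

$$
\tau\le Cd\big(\Lambda+\log(1/\delta)\big).
$$

*On this event, it reaches the level $f_0$ within $C\lambda d^3\log(2d)(\Lambda+\log(1/\delta))$ evaluations.*

The objective enters the bound only through a ball contained in the target sublevel set. Since the parameters do not depend on this ball, the theorem applies to all accuracies along a single run.

**Corollary 3.3 (Almost Sure Geometric Convergence).** *Let $f$ be convex and attain its minimum. Let $F_k$ be the smallest threshold in the first $k$ epochs. From every initialization, almost surely,*

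$$
\limsup_{k\to\infty}\frac1k\log(F_k-\min f)\le-\frac cd.
$$

### 3.3 Contraction over One Epoch

Both results follow from one inequality. Let $R^2=d/(4\kappa)$ and, for $u\in\mathbb R^d$, define

$$
\Psi_u(m,\Sigma)=\underbrace{(\det\Sigma)^{1/(4d)}}_{\text{volume}}\ \underbrace{\big(R^2+\|u-m\|^2_{\Sigma^{-1}}\big)}_{\text{distance to }u}.
$$

**Proposition 3.4 (One-Epoch Contraction).** *Consider one epoch from any state $(m,\Sigma)$, and let $(m',\Sigma')$ be the next state. In each generation, the objective may be any quasi-convex function with level sets of zero volume, chosen as a function of the past. Fix $u\in\mathbb R^d$, and let $\mathcal E$ be the event that $u$ belongs to all $n$ acceptance sets. Then, with $c_0=\eta/200$,*

$$
\mathbb E\big[\Psi_u(m',\Sigma')\mathbf 1_{\mathcal E}\big]\le\Big(1-\frac{c_0}d\Big)\Psi_u(m,\Sigma).
$$

There is no condition on $\|u-m\|_{\Sigma^{-1}}$. The inequality holds even when $u$ is so far away that no sample comes near it, and this is what permits recovery from collapse.

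## 4 Proof Sketch of the Main Results

We take $m=0$ and $\Sigma=I$. Conditioned on the threshold, the elites are independent samples from a Gaussian restricted to a convex set. Let $a_t$ be the mean shift of this distribution and $I-G_t$ its covariance. The matrix $G_t\succeq0$ is the variance lost to selection.

**Step 1: Selection reduces the volume.** An acceptance set of probability $\rho$ contains a ball of radius of order $\rho$ around its Gaussian centroid. Isoperimetry then gives $\operatorname{tr}G_t\ge\min(\rho,1-\rho)$. Hence, refitting reduces the logarithm of the determinant by a constant in each epoch.

**Step 2: Losing variance toward the target forces motion toward it.** Suppose that the target, at position $u$ relative to the sampling center, is accepted. Shrinking the acceptance set toward $u$ maps the set into itself. Differentiating this inclusion gives, for a small constant $\varepsilon$,

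$$
u^\top G_tu\le C\sqrt{\log(d/\varepsilon)}\,\|u\|\,(a_t^\top u+d+1)+\frac\varepsilon d\|u\|^2.
$$

Thus, a harmful loss of variance is accompanied by a mean shift toward the target.

**Step 3: The displacement records this motion.** The covariance is fixed within the epoch, so the terms $a_t^\top(u-z_{t-1})$ telescope. Their weighted sum is controlled by $\Delta^\top(u-\Delta)$. Moreover, averaging the centers reduces the squared distance to the target by at least $\|\Delta\|^2$, up to a small remainder.

**Step 4: The injection repairs the loss and pays for its volume.** The rank-one and isotropic terms together compensate for the loss in Step 2, whatever the direction of $u$. They also increase the volume. For a nearby target, this increase is charged to the gain $\|\Delta\|^2$ from Step 3. For a distant target, it is charged to the reduction in Mahalanobis distance caused by the expansion itself. Only the decrease from Step 1 remains, which proves Proposition 3.4.

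Finally, we average $\Psi_u$ over $2d$ points of the target ball. This average is bounded below over all states, so it cannot contract for long.

## 5 Moving Optima and Corrupted Rankings

So far, the objective has been fixed. In policy search, it may change between generations, and some evaluations may be unreliable. Proposition 3.4 covers both effects, since it holds from every state and does not require nested acceptance sets.

Fix $r>0$ and $x_0^*$. Before epoch $k$, an adversary who sees the past chooses a center $x_k^*$, for $k\ge1$, and decides whether to corrupt the epoch. In a corrupted epoch, it selects any $\mu$ of the sampled points in each generation. Otherwise, before each generation, it chooses a quasi-convex objective with level sets of zero volume.

A generation of an uncorrupted epoch is *successful* if its threshold is at most the supremum of its objective over $\mathbb B(x_k^*,r)$. Define

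$$
\Gamma_k=\sum_{j<k}\bigg[\log\Big(1+\frac{\sqrt d\,\|x_{j+1}^*-x_j^*\|}{r}\Big)+\log(2d)\,\mathbf 1\{\text{epoch }j\text{ is corrupted}\}\bigg].
$$

**Theorem 5.1 (Recovery under Drift and Corruption).** *Let $\Lambda$ be as in (3) with $x^*=x_0^*$. With probability at least $1-\delta$, every $k$ such that the first $k$ epochs contain no successful generation satisfies*

$$
k\le Cd\big(\Lambda+\Gamma_k+\log(1/\delta)\big).
$$

In particular, the method catches an optimum that moves by up to $cr/d^{3/2}$ in every epoch, within the same order of time as a fixed optimum. It is not told when a jump or a corruption occurs. The proof is in Appendix D.

## 6 Conclusion

We have shown that variance injection driven by the displacement of the mean removes premature convergence from a cross-entropy method on quasi-convex functions without plateaus. Recovery has logarithmic cost, geometric convergence is preserved, and constant inflation cannot achieve both. Our guarantees concern the best generation so far, and the constants have not been optimized. It remains open to obtain the same guarantee for the last iterate, or for a covariance that is updated after every generation.

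## References

Akimoto, Y. (2012). Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. *GECCO*.

Akimoto, Y., Auger, A., Glasmachers, T. and Morinaga, D. (2022). Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM J. Optim.*

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*

Bosman, P., Grahl, J. and Rothlauf, F. (2007). SDR: A better trigger for adaptive variance scaling in normal EDAs. *GECCO*.

Botev, Z. and Kroese, D. (2004). Global likelihood optimization via the cross-entropy method with an application to mixture models. *Winter Simulation Conference*.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*

Burkholder, D. (1973). Distribution function inequalities for martingales. *Ann. Probab.*

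Chua, K., Calandra, R., McAllister, R. and Levine, S. (2018). Deep reinforcement learning in a handful of trials using probabilistic dynamics models. *NeurIPS*.

Costa, A., Jones, O. and Kroese, D. (2007). Convergence properties of the cross-entropy method for discrete optimization. *Oper. Res. Lett.*

De, A., Nadimpalli, S. and Servedio, R. (2022). Convex influences. *ITCS*.

De, A., Nadimpalli, S. and Servedio, R. (2023). Testing convex truncation. *SODA*.

de Boer, P.-T., Kroese, D., Mannor, S. and Rubinstein, R. (2005). A tutorial on the cross-entropy method. *Ann. Oper. Res.*

Dunagan, J. and Vempala, S. (2008). A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*

Gissler, A. (2024). *Linear convergence of evolution strategies with covariance matrix adaptation*. PhD thesis, Institut Polytechnique de Paris.

Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

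Gissler, A., Wolf, S.-C., Auger, A. and Hansen, N. (2024). Irreducibility of nonsmooth state-space models with an application to CMA-ES. arXiv:2409.20107.

Glasmachers, T. and Krause, O. (2022). Convergence analysis of the Hessian estimation evolution strategy. *Evol. Comput.*

González, C., Lozano, J. and Larrañaga, P. (2002). Mathematical modelling of UMDAc algorithm with tournament selection. *Int. J. Approx. Reason.*

Grahl, J., Minner, S. and Rothlauf, F. (2005). Behaviour of UMDAc with truncation selection on monotonous functions. *IEEE CEC*.

Hansen, N. and Ostermeier, A. (2001). Completely derandomized self-adaptation in evolution strategies. *Evol. Comput.*

Hu, J., Fu, M. and Marcus, S. (2007). A model reference adaptive search method for global optimization. *Oper. Res.*

Hu, J., Hu, P. and Chang, H. S. (2012). A stochastic approximation framework for a class of randomized optimization algorithms. *IEEE Trans. Automat. Control*.

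Kroese, D., Porotsky, S. and Rubinstein, R. (2006). The cross-entropy method for continuous multi-extremal optimization. *Methodol. Comput. Appl. Probab.*

Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.

Lee, J. C. H. and Valiant, P. (2016). Optimizing star-convex functions. *FOCS*.

Lee, Y. T., Sidford, A. and Vempala, S. (2018). Efficient convex optimization with membership oracles. *COLT*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Protasov, V. (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*.

Rubinstein, R. (1999). The cross-entropy method for combinatorial and continuous optimization. *Methodol. Comput. Appl. Probab.*

Szita, I. and Lőrincz, A. (2006). Learning Tetris using the noisy cross-entropy method. *Neural Comput.*

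Touré, C., Auger, A. and Hansen, N. (2023). Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *J. Global Optim.*

Vempala, S. (2010). Learning convex concepts from Gaussian distributions with PCA. *FOCS*.

*A stochastic optimization perspective on evolution strategies.* arXiv:2612.39859.

---

# Appendix

**Organization of the appendix.** Appendix A collects probability tools, and Appendix B proves two geometric inequalities. Appendix C proves Proposition 3.4. Appendix D derives the hitting time results, and Appendix E treats the baseline.

## A Probability Tools

For a convex set $K$ with $\gamma(K)>0$, let $\gamma_K$ denote $\gamma$ conditioned on $K$.

**Lemma A.1 (Distribution of the elites).** *Consider one generation drawn from $\gamma$, with a quasi-convex objective whose level sets have zero volume. Let $K$ be its acceptance set and $\rho=\gamma(K)$. Then $K$ is convex and, conditioned on the threshold, the elites are independent samples from $\gamma_K$. Moreover,*

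$$
\mathbb E\min(\rho,1-\rho)\ge\frac1{25},\qquad\mathbb E[1/\rho]\le10.
$$

*Proof.* The set $K$ is an increasing union of convex sublevel sets. The sampled values have a continuous distribution, so there are almost surely no ties. Condition on the threshold, on the index attaining it, and on the set of elite indices. The remaining constraint on each elite is that it lies in $K$, which proves the first claim.

The variable $\rho$ is the $(\mu+1)$st order statistic of $\lambda$ uniform variables, so $\rho\sim\mathrm{Beta}(\mu+1,\lambda-\mu)$. Hence, $\mathbb E[1/\rho]=\lambda/\mu\le10$ and

$$
\mathbb E[\rho(1-\rho)]=\frac{\mu+1}{\lambda+2}\cdot\frac{\lambda-\mu}{\lambda+1}\ge\frac1{10}\cdot\frac25.\qquad\square
$$

**Lemma A.2 (Moments of the elites).** *Let $x\sim\gamma_K$ have mean $a$ and covariance $V$. Then $V\preceq I$, and $\mathbb Ee^{\nu^\top(x-a)}\le e^{\|\nu\|^2/2}$ for every $\nu$. Let $\bar x$ and $\hat V$ be the average and sample covariance of $\mu\ge2$ independent copies of $x$. Then $\mathbb E\hat V=V$ and, for all unit vectors $\nu,\nu'$,*

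$$
\|\nu^\top(\bar x-a)\|_{L^4}\le C,\qquad\|\nu^\top(\hat V-V)\nu'\|_{L^4}\le C.
$$

*Proof.* By Brascamp and Lieb (1976), a Gaussian with identity covariance and any mean has covariance at most $I$ after conditioning on a convex set. Every exponential tilt of $\gamma_K$ has this form. Hence, the logarithmic moment generating function has Hessian at most $I$, which proves the first two claims.

It follows that centered unit linear forms of $x$ have bounded eighth moments. The matrix $\hat V$ is the average of $(x_i-x_j)(x_i-x_j)^\top/2$ over pairs $i<j$. The remaining bounds follow from the Minkowski and Cauchy–Schwarz inequalities. $\square$

We use two further standard facts. For martingale differences $\xi_t$ and $p\in\{2,4\}$, the inequality of Burkholder (1973) and Minkowski's inequality give

$$
\Big\|\sum_t\xi_t\Big\|_{L^p}^2\le C\sum_t\|\xi_t\|_{L^p}^2.\tag{5}
$$

The Gaussian isoperimetric inequality (Borell, 1975) states that $\gamma(K+\mathbb B(0,s))\ge\Phi(\Phi^{-1}(\gamma(K))+s)$ for $s\ge0$.

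## B Gaussian Moments on Convex Sets

In this appendix, $K$ is convex with $\rho=\gamma(K)\in(0,1)$, and $x\sim\gamma_K$ has mean $a$ and covariance $I-G$. By Lemma A.2, $0\preceq G\preceq I$. The boundary of $K$ has zero volume, so we may assume that $K$ is closed.

Both lemmas use the same identity. Let $g:\mathbb R^d\to\mathbb R$ be Lipschitz and $u\in\mathbb R^d$. A change of variables gives

$$
\int_{u+s(K-u)}g\,d\gamma=s^d\int_K(g\gamma)(u+s(x-u))\,dx.
$$

The function $g$ is differentiable almost everywhere, and the difference quotients near $s=1$ are dominated by a Gaussian tail. Therefore,

$$
\frac{d}{ds}\bigg|_{s=1}\int_{u+s(K-u)}g\,d\gamma=\rho\,\mathbb E\Big[g(x)\big(d-x^\top(x-u)\big)+\nabla g(x)^\top(x-u)\Big].\tag{6}
$$

### B.1 Total Loss of Variance

**Lemma B.1 (Trace bound).** *It holds that $\operatorname{tr}G\ge\min(\rho,1-\rho)$.*

*Proof.* Let $\{\nu^\top x\le b\}$ be a halfspace containing $K$, with $\|\nu\|=1$. Under $\gamma_K$, the variable $b-\nu^\top x$ is nonnegative and has density at most $1/(\rho\sqrt{2\pi})$. Its mean is therefore at least $r_0=\rho\sqrt{\pi/2}$. Since this holds for every such halfspace, $\mathbb B(a,r_0)\subseteq K$.

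For $s>1$, convexity gives

$$
a+s(K-a)=K+(s-1)(K-a)\supseteq K+\mathbb B(0,(s-1)r_0).
$$

With $g=1$ and $u=a$, the right side of (6) equals $\rho\operatorname{tr}G$. The isoperimetric inequality thus implies $\rho\operatorname{tr}G\ge r_0\,\phi(\Phi^{-1}(\rho))$. The function $\phi\circ\Phi^{-1}$ is concave, vanishes at $0$ and $1$, and equals $1/\sqrt{2\pi}$ at $1/2$. Hence, $\phi(\Phi^{-1}(\rho))\ge\sqrt{2/\pi}\min(\rho,1-\rho)$, which proves the lemma. $\square$

### B.2 Loss of Variance toward an Accepted Point

**Lemma B.2 (Directional bound).** *Let $u\in K$ and $S=a^\top u+d+1$. Then $S\ge1$ and*

$$
\|u-a\|^2\le\|u\|^2-S+2d+1.\tag{7}
$$

*Moreover, for every $L>0$,*

$$
u^\top Gu\le(L+1)\|u\|S+e^{-L^2/2}\|u\|^2.\tag{8}
$$

*Proof.* For $0<s<1$, we have $u+s(K-u)\subseteq K$. Hence, the derivative in (6) is nonnegative whenever $g\ge0$. The choice $g=1$ gives

$$
S-1\ge\mathbb E\|x\|^2\ge\|a\|^2.\tag{9}
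$$

Since $\|u-a\|^2=\|u\|^2-2(S-d-1)+\|a\|^2$, this proves (7).

For (8), assume that $u\ne0$. Let $y=x^\top u/\|u\|$ and $\bar y=\mathbb Ey$. We take $g(x)=(L+y-\bar y)_+$ and write $J=\mathbf 1\{y>\bar y-L\}$. Then (6) gives

$$
0\le\mathbb E\big[g\,(d-\|x\|^2+\|u\|y)+J\,(y-\|u\|)\big].
$$

We discard the term $-g\|x\|^2$ and use $d+\|u\|\bar y=S-1$ to obtain

$$
\|u\|\big(\mathbb EJ-\mathbb E[(y-\bar y)g]\big)\le(S-1)\,\mathbb Eg+\mathbb E|y|.\tag{10}
$$

We bound the four expectations in turn.

- Lemma A.2 and Chernoff's inequality give $\mathbb EJ\ge1-e^{-L^2/2}$.
- Pointwise, $(y-\bar y)g\le(y-\bar y)(L+y-\bar y)$. Hence, $\mathbb E[(y-\bar y)g]\le\operatorname{Var}y$.
- Since $\operatorname{Var}y\le1$, we have $\mathbb Eg\le L+\mathbb E(y-\bar y)_+\le L+1/2$.
- By (9), $\mathbb E|y|\le\sqrt{S-1}\le S/2$.

Therefore, (10) implies $\|u\|(1-\operatorname{Var}y-e^{-L^2/2})\le(L+1)S$. Since $u^\top Gu=\|u\|^2(1-\operatorname{Var}y)$, we obtain (8). $\square$

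## C Proof of Proposition 3.4

### C.1 Parameters and Notation

Let $\varepsilon\in(0,1/36]$ be a universal constant, chosen at the end of the proof. In this appendix, the constants $C$ do not depend on $\varepsilon$. Set $L=\sqrt{2\log(d/\varepsilon)}$ and $\ell=L+1$. In (2), we take $c_1=\varepsilon^2/4$, and we take $C_1$ large enough that the first relation below holds for every $d$. Then

$$
\sqrt n\ge\frac{\ell d}{\varepsilon^{3/2}},\qquad R=\frac{d\sqrt n}{\varepsilon},\qquad\frac\kappa d=\frac1{4R^2}.\tag{11}
$$

An affine change of coordinates multiplies both sides of the proposition by the same factor. We may therefore assume that $m=0$ and $\Sigma=I$. Write

$$
U^2=\Psi_u(0,I)=R^2+\|u\|^2.
$$

Let $K_t$ be the acceptance set of generation $t$, translated by $-z_{t-1}$, and let $\rho_t=\gamma(K_t)$. Let $a_t$ and $I-G_t$ be the mean and covariance of $\gamma_{K_t}$. Define

$$
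u_t=u-z_t,\qquad\zeta_t=z_t-z_{t-1}-a_t,\qquad S_t=a_t^\top u_{t-1}+d+1,
$$

$$
\bar G=\sum_t\omega_tG_t,\qquad\bar S=\sum_t\omega_tS_t,\qquad Z=\sum_t\omega_t(\hat V_t-I+G_t),\qquad B=\frac1n\sum_{t=1}^n\|z_t\|^2.
$$

Conditioned on the past and on $K_t$, both $\zeta_t$ and the $t$th summand of $Z$ have mean zero. On $\mathcal E$, we have $u_{t-1}\in K_t$ for every $t$, so Lemma B.2 applies in every generation.

Finally, let

$$
H=W-I=Z-\bar G,\qquad M=I+\eta H+\kappa\Delta\Delta^\top,\qquad q=\frac{\kappa\|\Delta\|^2}{d},\qquad w=u-\Delta.
$$

Then $\Sigma'=(1+q)^2M$ and $u-m'=w$. Since $W\succeq0$, we have $H\succeq-I$ and $M\succeq I/2$. Jensen's inequality and (11) give

$$
\|\Delta\|^2\le B/4,\qquad qR^2=\|\Delta\|^2/4\le B/16.\tag{12}
$$

### C.2 Decomposition of the Potential

Let $A=1+\eta\operatorname{tr}(H)/d\ge1/2$. The arithmetic–geometric mean inequality gives

$$
(\det M)^{1/d}\le\frac{\operatorname{tr}M}{d}=A+q\le A(1+q)^2.
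$$

Hence, $(\det\Sigma')^{1/(4d)}\le A^{1/4}(1+q)$, and

$$
\Psi_u(m',\Sigma')\le A^{1/4}X,\qquad X:=(1+q)R^2+w^\top\big((1+q)M\big)^{-1}w.\tag{13}
$$

This inequality holds for any choice of elites. We show that, up to remainders, $A^{1/4}$ is below one by order $1/d$ and $X\le U^2$ on $\mathcal E$.

### C.3 Remainder Bounds

Let $v_t=(u_{t-1}-a_t)\mathbf 1\{u_{s-1}\in K_s\text{ for all }s\le t\}$, which is determined by the past and $K_t$. Define

$$
Y=n(2d+1)+\sum_{t=1}^n\|\zeta_t\|^2+2\max_{t\le n}\Big|\sum_{s\le t}\zeta_s^\top v_s\Big|,
$$

$$
\mathrm{Rem}_1=Y+\frac{6\ell UY}{n}+\frac{4\varepsilon U^2}{d},\qquad\mathrm{Rem}_2=|u^\top Zu|+6\|Zu\|^2.
$$

**Lemma C.1 (Remainder bounds).** *Both $\mathrm{Rem}_1$ and $\mathrm{Rem}_2$ have $L^2$ norm at most $C\varepsilon U^2/d$. Moreover, there is a random variable $\xi\ge0$ with $\|\xi\|_{L^2}\le C\varepsilon$ such that*

$$
A^{1/4}\le1-\frac{\eta}{100d}+\frac\xi d.\tag{14}
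$$

*Proof.* By (7) and $S\ge1$, we have $\|v_1\|^2\le\|u\|^2+2d$ and $\|v_{t+1}\|^2\le\|v_t-\zeta_t\|^2+2d$. The conditional covariance of $\zeta_t$ is at most $I$. Hence, $\mathbb E\|v_t\|^2\le\|u\|^2+3nd\le U^2$. Lemma A.2 and Doob's inequality give

$$
\|Y\|_{L^2}\le Cnd+4\sqrt n\,U\le C\sqrt n\,U.
$$

By (11), $\sqrt n\le\varepsilon U/d$ and $\ell/\sqrt n\le\varepsilon/d$. This proves the bound for $\mathrm{Rem}_1$.

Since $\omega_t\le2/n$, Lemma A.2 and (5) give

$$
\|\nu^\top Z\nu'\|_{L^4}\le C/\sqrt n\tag{15}
$$

for all fixed unit vectors $\nu,\nu'$. Expanding $\|Zu\|^2$ in coordinates, we obtain

$$
\|\mathrm{Rem}_2\|_{L^2}\le C\|u\|^2\big(n^{-1/2}+d/n\big)\le C\varepsilon U^2/d.
$$

For (14), let $\pi_t=\min(\rho_t,1-\rho_t)$, and let $\bar\pi_t$ be its conditional mean at the start of generation $t$. By Lemma A.1, $\bar\pi_t\ge1/25$. Set

$$
\xi=|\operatorname{tr}Z|+\Big|\sum_t\omega_t(\pi_t-\bar\pi_t)\Big|.
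$$

Then (5) and (15) give $\|\xi\|_{L^2}\le Cd/\sqrt n\le C\varepsilon$, while Lemma B.1 gives $\operatorname{tr}H\le-1/25+\xi$. The claim follows from $A^{1/4}\le1+(A-1)/4$. $\square$

### C.4 Motion of the Mean

**Lemma C.2 (Displacement controls the loss of variance).** *Let $b=|w^\top\Delta|$. On $\mathcal E$,*

$$
\|w\|^2\le\|u\|^2-B/4+Y/2,\tag{16}
$$

$$
u^\top\bar Gu\le\min\big(U^2,\,24\ell Ub/n\big)+4B+\mathrm{Rem}_1.\tag{17}
$$

*Proof.* On $\mathcal E$, we have $u_t=v_t-\zeta_t$. Hence, (7) implies

$$
\|u_t\|^2\le\|u_{t-1}\|^2-S_t+2d+1+\|\zeta_t\|^2-2\zeta_t^\top v_t.
$$

Summing over generations gives, for every $t\le n$,

$$
\|u_t\|^2+\sum_{s\le t}S_s\le\|u\|^2+Y.\tag{18}
$$

We average (18) over $t=1,\ldots,n$. The average of $\|u_t\|^2$ is $\|u\|^2-4u^\top\Delta+B$, and the average of the partial sums is $(n+1)\bar S/2$. Therefore,

$$
B+n\bar S/2\le4u^\top\Delta+Y.\tag{19}
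$$

Since $\bar S\ge0$, substituting (19) and (12) into $\|w\|^2=\|u\|^2-2u^\top\Delta+\|\Delta\|^2$ proves (16). Similarly, $4u^\top\Delta=4w^\top\Delta+4\|\Delta\|^2\le4b+B$, and hence

$$
\bar S\le(8b+2Y)/n.\tag{20}
$$

We always have $u^\top\bar Gu\le U^2$. If $Y>U^2$, then (17) follows from $\mathrm{Rem}_1\ge Y$. Otherwise, (18) gives $\|u_t\|^2\le2U^2$ for all $t$. Since $u=u_{t-1}+z_{t-1}$ and $0\preceq G_t\preceq I$,

$$
u^\top G_tu\le2u_{t-1}^\top G_tu_{t-1}+2\|z_{t-1}\|^2.
$$

We apply (8), where $e^{-L^2/2}=\varepsilon/d$, and sum with the weights $\omega_t\le2/n$. With (20), this gives

$$
u^\top\bar Gu\le3\ell U\bar S+\frac{4\varepsilon U^2}{d}+4B\le\frac{24\ell Ub}{n}+4B+\mathrm{Rem}_1.
$$

Combining this bound with $u^\top\bar Gu\le U^2$ proves (17). $\square$

### C.5 Effect of the Injection

**Lemma C.3 (The injection compensates for the loss).** *On $\mathcal E$, it holds that $X\le U^2+2\,\mathrm{Rem}_1+\mathrm{Rem}_2$.*

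*Proof.* First, we separate the three parts of the update. Since $M\succeq I/2$,

$$
(1+q)M\succeq M+\frac q3I=\frac13\Big[(I+3\eta H)+(I+3\kappa\Delta\Delta^\top)+(1+q)I\Big].
$$

All three matrices in the bracket are positive definite. Let $D=(I+3\eta H)^{-1}-I$ and $\bar q=\min(q,1)$. By convexity of the matrix inverse, the Sherman–Morrison formula, and $q/(1+q)\ge\bar q/2$,

$$
w^\top\big((1+q)M\big)^{-1}w\le\|w\|^2+\frac13w^\top Dw-\frac{\kappa b^2}{1+3dq}-\frac{\bar q}6\|w\|^2.\tag{21}
$$

Next, we bound the refitting term. Since $H\succeq-I$ and $\eta\le1/6$, diagonalizing $H$ gives

$$
D\preceq6\eta I,\qquad D\preceq-3\eta H+18\eta^2H^2,\qquad\|Du\|\le6\eta\|Hu\|.
$$

Expanding $w=u-\Delta$, we obtain

$$
\begin{aligned}
w^\top Dw&\le-3\eta u^\top Hu+18\eta^2\|Hu\|^2+12\eta\|\Delta\|\|Hu\|+6\eta\|\Delta\|^2\\
&\le3\eta\big(-u^\top Hu+3\|Hu\|^2+4\|\Delta\|^2\big).
\end{aligned}
$$

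Since $H=Z-\bar G$ and $\bar G^2\preceq\bar G$, we have $\|Hu\|^2\le2u^\top\bar Gu+2\|Zu\|^2$. Therefore, (12) and (17) imply

$$
\begin{aligned}
\frac13w^\top Dw&\le\eta\big(7u^\top\bar Gu+B+\mathrm{Rem}_2\big)\\
&\le7\eta\min\Big(U^2,\frac{24\ell Ub}{n}\Big)+29\eta B+\eta(7\,\mathrm{Rem}_1+\mathrm{Rem}_2).
\end{aligned}\tag{22}
$$

We now combine (12), (16), (21), and (22). Using $29\eta\le1/16$ and $Y\le\mathrm{Rem}_1$, we obtain

$$
X\le U^2+\mathrm{Rem}_1+\mathrm{Rem}_2+7\eta\min\Big(U^2,\frac{24\ell Ub}{n}\Big)-\frac{\kappa b^2}{1+3dq}-\Big(\frac B8+\frac{\bar q}6\|w\|^2\Big).
$$

By (12),

$$
\bar qU^2\le qR^2+2\bar q\|w\|^2+2\|\Delta\|^2\le2\bar q\|w\|^2+\frac{9B}{16}.
$$

Hence, the last parenthesis in the bound for $X$ is at least $\bar qU^2/12$. Since $\varepsilon U^2/d\le\mathrm{Rem}_1$, it remains to prove

$$
7\eta\min\Big(U^2,\frac{24\ell Ub}{n}\Big)\le\frac{\kappa b^2}{1+3dq}+\frac{\bar qU^2}{12}+\frac{\varepsilon U^2}{d}.\tag{23}
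$$

If $q\ge1$, this follows from $7\eta\le1/12$. If $q<1$, then $\varepsilon\le1/36$ shows that the right side is at least

$$
\frac{\kappa b^2}{1+3dq}+\frac{\varepsilon(1+3dq)U^2}{d}\ge2\sqrt{\frac{\kappa\varepsilon}{d}}\,Ub=\frac{\varepsilon^{3/2}}{d\sqrt n}\,Ub\ge\frac{\ell Ub}{n},
$$

where the last two steps use (11). Since $168\eta\le1$, this proves (23). $\square$

### C.6 Completion of the Proof

Let $\mathrm{Rem}=2\,\mathrm{Rem}_1+\mathrm{Rem}_2$. By (13), (14), and Lemma C.3,

$$
\Psi_u(m',\Sigma')\mathbf 1_{\mathcal E}\le\Big(1-\frac{\eta}{100d}+\frac\xi d\Big)(U^2+\mathrm{Rem}).
$$

By Lemma C.1 and the Cauchy–Schwarz inequality, the expectation of the right side is at most

$$
\Big(1-\frac{\eta}{100d}+\frac{C\varepsilon}{d}\Big)U^2.
$$

We fix $\varepsilon$ so that $C\varepsilon\le\eta/200$, which proves Proposition 3.4. $\square$

## D Proofs of the Hitting Time Results

### D.1 Proof of Theorem 5.1

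Let $\bar\Psi_x$ be the average of $\Psi_u$ over the $2d$ points $u=x\pm re_i$, where $e_1,\ldots,e_d$ is the standard basis. Thus,

$$
\bar\Psi_x(m,\Sigma)=(\det\Sigma)^{1/(4d)}\Big(R^2+\|x-m\|^2_{\Sigma^{-1}}+\frac{r^2}{d}\operatorname{tr}\Sigma^{-1}\Big).
$$

We have $\operatorname{tr}\Sigma^{-1}/d\ge(\det\Sigma)^{-1/d}$, and $R^2+y\ge R^{3/2}y^{1/4}$ for $y\ge0$. Hence, at every state,

$$
\bar\Psi_x(m,\Sigma)\ge R^{3/2}r^{1/2}.\tag{24}
$$

Since $1\le R\le Cd^3$, the definition of $\Lambda$ gives

$$
\bar\Psi_{x_0^*}(m_0,\Sigma_0)\le e^{C\Lambda}R^{3/2}r^{1/2}.\tag{25}
$$

We consider the three ways in which the potential changes.

*Uncorrupted epochs.* In an unsuccessful generation, the threshold exceeds every value of the objective on $\mathbb B(x_k^*,r)$. All $2d$ points then belong to the acceptance set. By Proposition 3.4, the expected potential after the epoch, restricted to the event of no success, is at most $e^{-c_0/d}$ times its initial value.

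*Corrupted epochs.* We normalize the state as in Appendix C. Let $Q_t$ be $1/\mu$ times the sum of the squared distances of all $\lambda$ sampled points from $z_{t-1}$. Then $\|Q_t\|_{L^2}\le Cd$. For any choice of elites, $\|z_t-z_{t-1}\|^2\le Q_t$ and $\operatorname{tr}\hat V_t\le2Q_t$. Consequently, $\|A^{1/4}\|_{L^2}\le C$, and $\|\Delta\|^2$ has $L^2$ norm at most $Cn^2d\le Cd^2R^2$.

By (12) and $M\succeq I/2$, we have $X\le5(U^2+\|\Delta\|^2)$. Hence, (13) shows that the epoch multiplies the expected potential by at most $Cd^2$. This is at most $(2d)^{C}e^{-c_0/d}$ after increasing $C$.

*Motion of the optimum.* We have $\|x'-x\|_{\Sigma^{-1}}\le\|x'-x\|(\operatorname{tr}\Sigma^{-1})^{1/2}$. The triangle inequality therefore gives, at every state,

$$
\bar\Psi_{x'}(m,\Sigma)\le\Big(1+\frac{\sqrt d\,\|x'-x\|}{r}\Big)^2\bar\Psi_x(m,\Sigma).
$$

Let $\mathcal A_k$ be the event that the first $k$ epochs contain no success. The three bounds show that, for a sufficiently large $C$,

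$$
N_k=\mathbf 1_{\mathcal A_k}\,\bar\Psi_{x_k^*}(m_k,\Sigma_k)\exp\big(c_0k/d-C\Gamma_k\big)
$$

is a nonnegative supermartingale. By the maximal inequality, $\sup_kN_k\le N_0/\delta$ with probability at least $1-\delta$. On this event, (24) and (25) imply

$$
c_0k/d\le C\Lambda+C\Gamma_k+\log(1/\delta)
$$

whenever $\mathcal A_k$ holds. $\square$

### D.2 Proof of Theorem 3.2

If $f$ attains its infimum, we replace its value on the set of minimizers by $\min f-e^{-\|x\|^2}$. The resulting function is quasi-convex, and all of its level sets have zero volume. With the same random draws, the runs on the two functions almost surely select the same elites until the first threshold at most $f_0$. Hence, $\tau$ is unchanged.

We apply Theorem 5.1 with this fixed objective, $x_k^*=x^*$, and no corruption. A successful generation has threshold at most $f_0$. Thus, with probability at least $1-\delta$, every integer $k<\tau$ is at most $Cd(\Lambda+\log(1/\delta))$. Since $\Lambda\ge\log2$, the same bound holds for $\tau$ with a larger constant. Each epoch uses $n\lambda$ evaluations. $\square$

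### D.3 Proof of Corollary 3.3

Let $x^*$ be a minimizer and $L_f=\max_{\mathbb B(x^*,1)}f-\min f$. By convexity, $f\le\min f+L_fr$ on $\mathbb B(x^*,r)$ for $r\le1$.

We apply Theorem 3.2 with $r=\delta=e^{-ck/d}$. Then $\Lambda\le\Lambda_1+ck/d$, where $\Lambda_1$ is the value of (3) at $r=1$. For a sufficiently small universal $c$ and all large $k$, the bound in the theorem is at most $k$. Hence,

$$
\mathbb P\big(F_k-\min f>L_fe^{-ck/d}\big)\le e^{-ck/d},
$$

and the Borel–Cantelli lemma completes the proof. $\square$

## E Proof of Proposition 3.1

**Small inflation.** We first run (4) on the linear function $x_1$. In normalized coordinates, every acceptance set is a halfspace, so $G_t$ is supported on its normal direction. Lemmas A.1 and B.1 give $\mathbb E[(\hat V_t)_{11}\mid\text{past}]\le(24/25)(\Sigma_k)_{11}$. Since $\alpha(1-\eta/25)\le1-\eta/50$, it follows that

$$
\mathbb E(\Sigma_k)_{11}\le(1-\eta/50)^k\sigma^2.
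$$

Let $T$ be the sum, over all points ever sampled, of the absolute difference between the first coordinates of the point and its sampling center. Then

$$
\mathbb ET\le n\lambda\sigma\sum_{k\ge0}(1-\eta/50)^{k/2}\le Cn\lambda\sigma.
$$

Every sampling center lies in the convex hull of $m_0$ and earlier samples. By induction, every sample has first coordinate at least $s-T$. By Markov's inequality, $T\le s/2$ with probability at least $1-Cn\lambda\sigma/s$. On this event, the runs on $x_1$ and $|x_1|$ coincide, which proves the first claim.

**Large inflation.** We use the notation of Appendix C. The Cauchy--Schwarz inequality gives

$$
\operatorname{tr}G_t=\mathbb E_{\gamma_{K_t}}\big[d-\|x\|^2\big]+\|a_t\|^2\le\sqrt{2d/\rho_t}+1/\rho_t.
$$

By Lemma A.1, $\mathbb E\operatorname{tr}\bar G\le C\sqrt d$. By (15), $\mathbb E\operatorname{tr}(Z^2)\le Cd^2/n\le C$. Since $\operatorname{tr}(H^2)\le2\operatorname{tr}\bar G+2\operatorname{tr}(Z^2)$ and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we obtain

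$$
\mathbb E\Big[\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}\,\Big|\,\text{past}\Big]\ge d\log\alpha+\eta\,\mathbb E\operatorname{tr}H-\eta^2\,\mathbb E\operatorname{tr}(H^2)\ge\frac{\eta d}{100}-C\sqrt d\ge1
$$

for $d\ge C$. The increments have uniformly bounded conditional variance, because $d\log(1-\eta)\le\log\det(I+\eta H)\le\eta\operatorname{tr}W$. The strong law for martingales gives $\liminf_kk^{-1}\log\det\Sigma_k\ge1$ almost surely.

Given the state at the start of epoch $k$, the probability that the epoch samples a point of $\mathbb B(0,1)$ is at most $n\lambda\operatorname{vol}(\mathbb B(0,1))(\det\Sigma_k)^{-1/2}$. These bounds are almost surely summable. By the conditional Borel–Cantelli lemma, only finitely many samples fall in the unit ball. Almost surely, none of them equals zero, which proves the second claim. $\square$
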